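# A Short Proof of the Validity of the Auction/Sequential Shortest Path Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Bertsekas's theorem on the auction/sequential shortest path algorithm. The algorithm starts from an integer flow and real prices that satisfy ε-complementary slackness, with ε > 0, and have an acyclic admissible graph. The theorem states that, on a feasible minimum cost flow problem with integer data and $N$ nodes, it terminates with a feasible flow, which is optimal if ε < 1/N. We derive termination and optimality from one summation identity, applied once to the price increments and once to rounded prices. No shortest path theory, flow decomposition, or negative cycle criterion is used.

## 1. INTRODUCTION

Let $(\mathcal N,\mathcal A)$ be a directed graph with $N$ nodes. Given integer costs $a_{ij}$, flow bounds $b_{ij},c_{ij}$, and supplies $s_i$, we wish to

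$$\text{minimize}\quad a\cdot x=\sum_{(i,j)\in\mathcal A}a_{ij}x_{ij}\tag{LNF}$$

subject to

$$g_i=0\quad\forall\, i\in\mathcal N,\tag{1}$$

$$b_{ij}\le x_{ij}\le c_{ij}\quad\forall\,(i,j)\in\mathcal A,\tag{2}$$

where

$$g_i=s_i+\sum_{\{j\mid (j,i)\in\mathcal A\}}x_{ji}-\sum_{\{j\mid (i,j)\in\mathcal A\}}x_{ij}$$

is the *surplus* of node $i$. We call $x$ *feasible* when (1) and (2) hold.

Bertsekas [Ber92] solves this problem by an algorithm that grows and shrinks a single path, raising a price whenever the path cannot advance (see also [Ber98], Chapter 7). His proof of validity establishes some invariants and then draws on three outside results:

1. the convergence theorem for the auction/shortest path method [Ber91];
2. the existence, in a feasible problem, of a path with spare capacity from each node of positive surplus to some node of negative surplus;
3. the optimality of a feasible flow that satisfies ε-complementary slackness with ε < 1/N [Ber86].

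The later analyses in [BPT97] and [Ber22] concern modified iterations that are designed to make larger price rises.

We treat the original iteration, with arbitrary real ε > 0 and real starting prices. The first two results above are replaced by one chain of inequalities, Eq. (7), and a short count. The third follows from the same identity that gives this chain.

Several ingredients have precedents. The invariants are those of [Ber92]. Our count is a form of the observation in [Ber91] that only finitely many path lengths lie in a bounded interval. Prices are bounded by comparison with a feasible flow in [BeE88] and [GoT90], where a path is extracted from the difference of two flows. We sum over the whole difference instead, in the manner of Gabow and Tarjan [GaT89]. Rounding prices after a common shift is a device used for matchings by Ramshaw and Tarjan [RaT12]. Our contribution is the combination of these ideas into a direct proof.

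Section 2 contains the algorithm and the complete proof of the theorem (Prop. 3). Section 3 comments on the scope of the argument.

## 2. THE ALGORITHM AND ITS VALIDITY

Let $x$ satisfy (2). Each $(i,j)\in\mathcal A$ contributes to the *reduced graph* of $x$ a forward arc $i\to j$ of cost $a_{ij}$ if $x_{ij}<c_{ij}$, and a backward arc $j\to i$ of cost $-a_{ij}$ if $x_{ij}>b_{ij}$. Parallel arcs are kept distinct. The notation $e:i\to j$ always refers to an arc of the reduced graph, and $a_e$ is its cost.

Fix $\epsilon>0$. The flow $x$ and a price vector $p$ satisfy *ε-complementary slackness* (ε-CS) if (2) holds and

$$p_i\le a_e+\epsilon+p_j\qquad\forall\, e:i\to j.\tag{3}$$

The *slack* of $e$ is $r_e=a_e+\epsilon+p_j-p_i$. The arcs of zero slack form the *admissible graph*. Prices are real numbers until further notice.

Our one tool is the following. Given a feasible $y$, put $f_e=y_{ij}-x_{ij}$ on the forward arc of $(i,j)$ when $y_{ij}>x_{ij}$, and $f_e=x_{ij}-y_{ij}$ on its backward arc when $y_{ij}<x_{ij}$. These arcs exist because $y$ satisfies (2). Put $f_e=0$ on all other arcs. Then $f\ge0$, its cost $\sum_e f_ea_e$ equals $a\cdot y-a\cdot x$, and its net outflow from node $i$ is the surplus $g_i$ of $x$. Multiplying this outflow by $q_i$ and adding over $i$, we obtain

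$$\sum_{i}g_iq_i=\sum_{e:i\to j}f_e\,(q_i-q_j)\qquad\forall\, q\in\mathbb R^N.\tag{4}$$

**Proposition 1:** A feasible $x$ that satisfies ε-CS with some $p$ and some $\epsilon<1/N$ is optimal.

**Proof:** For each node $j$, the numbers $\theta\in[0,1)$ with $\lfloor p_j+\theta+\epsilon\rfloor\ne\lfloor p_j+\theta\rfloor$ form a set of length $\epsilon$. As $N\epsilon<1$, some $\theta$ lies in none of these sets. Let $q_j=\lfloor p_j+\theta\rfloor$. Adding $\theta$ to both sides of (3) and rounding down gives $q_i\le a_e+q_j$, since $a_e$ is an integer. Hence, for any feasible $y$,

$$a\cdot y-a\cdot x=\sum_ef_ea_e\ \ge\sum_{e:i\to j}f_e\,(q_i-q_j)=\sum_ig_iq_i=0.$$

**Q.E.D.**

The algorithm updates $x$, $p$, and a directed path $P$ in the reduced graph, which may be a single node. It starts from any triple with the following properties, and stops as soon as no node has positive surplus.

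(a) The flow $x$ is integer, $(x,p)$ satisfies ε-CS, and the admissible graph is acyclic.

(b) The arcs of $P$ have zero slack, its first node has positive surplus, and none of its nodes has negative surplus.

These properties imply that $P$ has no repeated nodes. To obtain (a) for a given $p$, one may take $x_{ij}=c_{ij}$ if $p_i\ge a_{ij}+p_j$ and $x_{ij}=b_{ij}$ otherwise, which makes every slack at least $\epsilon$.

**Typical Iteration** ([Ber92], in reduced graph notation)

Let $t$ be the last node of $P$, and let

$$m=\min_{e:t\to j}\{a_e+\epsilon+p_j\}.\tag{5}$$

Perform Step 1 if $p_t<m$, and Step 2 otherwise.

**Step 1 (Price rise):** Set $p_t:=m$. Unless $t$ is the first node of $P$, remove $t$ and the last arc from $P$. This ends the iteration.

**Step 2 (Extension):** Append to $P$ an arc $e:t\to j$ attaining the minimum in (5). If $g_j\ge 0$, the iteration ends. Otherwise perform Step 3.

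**Step 3 (Augmentation):** Send along $P$ the largest amount of flow that respects (2) and exceeds neither $-g_j$ nor the surplus of the first node. If a node of positive surplus remains, restart $P$ as any one such node.

We call $t$ a *dead end* if no arc leaves it, so that $m=\infty$. We first suppose that no dead end is met, and remove this supposition afterwards.

**Proposition 2:** An iteration that starts with (a) and (b), and does not meet a dead end, preserves (a). It also preserves (b), unless the algorithm stops.

**Proof:** Under ε-CS, acyclicity of the admissible graph means that every cycle of the reduced graph has positive total slack. This total does not depend on the prices.

Step 1 preserves (3) by the definition of $m$, and leaves in $P$ no arc incident to $t$. In Step 2 we have $p_t=m$ by (3), so the appended arc has zero slack and closes no cycle. Step 3 sends a positive integer amount of flow. Any arc that it creates is the reverse of an arc of zero slack, and so has slack $2\epsilon>0$. Thus (3) and acyclicity are maintained. The conditions on the surpluses in (b) are enforced by Steps 2 and 3. **Q.E.D.**

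### Termination

Each augmentation lowers the sum of the positive surpluses by at least 1. So if the algorithm runs forever, there is an iteration from which onward no augmentation occurs. From then on the flow, the reduced graph, and the first node $v$ of $P$ are fixed. Let $\bar p$ and $\bar r\ge0$ be the prices and slacks at the start of that iteration, and let $u=p-\bar p\ge0$ be the subsequent price increments. Since $r_e=\bar r_e+u_j-u_i$, Prop. 2 gives

$$u_i-u_j\le\bar r_e\quad\forall\, e:i\to j,\qquad\text{with equality on the arcs of }P.\tag{6}$$

Assume that (LNF) is feasible, and fix a feasible $y$ with its vector $f$. At the start of every subsequent iteration, the last node $t$ of $P$ satisfies

$$u_t\ \le\ u_v\ \le\ \sum_ig_iu_i\ =\sum_{e:i\to j}f_e\,(u_i-u_j)\ \le\ \sum_ef_e\bar r_e.\tag{7}$$

The first and last inequalities come from (6), and the equality is (4). The second inequality holds because $g_v\ge1$, while nodes of negative surplus undergo no price rise and so have $u_i=0$. The right side of (7) is a constant, which we call $K$.

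A price rise sets $u_t:=\bar r_e+u_j$ for some $e:t\to j$. By induction, every $u_i$ is therefore a combination of the numbers $\bar r_e$ with nonnegative integer coefficients. These combinations take only finitely many values in $[0,K]$, since a positive $\bar r_e$ can be used at most $K/\bar r_e$ times. By (7), the successive rises at any one node start from distinct values in this finite set. Hence the price rises eventually cease. All later iterations extend $P$, which is impossible because $P$ has no repeated nodes.

The algorithm therefore terminates, with $g_i\le0$ for all $i$. Taking $q=(1,\dots,1)$ in (4) gives $\sum_ig_i=0$, so the final flow is feasible. It satisfies ε-CS by Prop. 2, and Prop. 1 applies to it if $\epsilon<1/N$.

### Dead Ends

At a dead end $t$, Step 1 sets $p_t=\infty$. We check that this amounts to deleting a node whose arc flows are forced.

For any feasible $y$, the net outflow of $f$ from $t$ is $g_t\ge0$, yet no arc leaves $t$. So $g_t=0$, and $f$ vanishes on the arcs entering $t$. Thus $t$ is not the first node of $P$, and every feasible flow agrees with $x$ on the arcs incident to $t$. Delete $t$ and these arcs, absorbing their flows into the supplies of the neighbors. The smaller problem has integer data, its feasible flows correspond to those of the original, and its cost differs by a constant. After the removal of $t$ from $P$, properties (a) and (b) hold for it.

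An arc into $t$ now contributes $\infty$ to (5), which is the same as being absent. So the algorithm continues exactly as it would on the smaller problem, where all prices are finite. There are fewer than $N$ deletions, and after the last one the preceding proof applies. Each deleted arc of the reduced graph ends at a node of infinite price, so it also satisfies (3). If finite final prices are wanted, give the deleted nodes sufficiently large values in the reverse order of their deletion.

This completes the proof of the theorem of [Ber92].

**Proposition 3:** Let (LNF) have integer data and be feasible, and let $\epsilon>0$. Started from any flow, real prices, and path satisfying (a) and (b), the algorithm stops after finitely many iterations. The final pair $(x,p)$ satisfies ε-CS, and $x$ is feasible. If $\epsilon<1/N$, then $x$ is optimal.

## 3. VARIATIONS AND SCOPE

The proof places no restriction on how ties in (5) are broken. It also allows $P$ to be restarted after an augmentation as any path satisfying (b), so it covers the device of saving path fragments in [Ber92]. The heuristics of early augmentations and optimistic extensions, and the complexity bound for ε-scaling mentioned there, are not part of Prop. 3, and we make no claim about them.

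When $\epsilon<1/N$, the proof of Prop. 1 also supplies a certificate of optimality. The integer vector $q$, obtained from finite final prices by one shift and one rounding, satisfies exact complementary slackness with $x$.
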